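\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\Test}{\textnormal{\textsc{Test}}}
\newcommand{\Search}{\textnormal{\textsc{Search}}}
\newcommand{\Knockout}{\textnormal{\textsc{Knockout}}}
\newcommand{\ZL}{\textnormal{\textsc{ZenoLeader}}}

\title{Quantum Multi-Armed Bandits with Superposed Arm Selection:\\
Tight Lower Bounds and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Li and Lui proved that quantum multi-armed bandits with $K$ arms and horizon $T$ have minimax regret $\Theta(K\log(1+T/K))$ when arms are selected classically. They noted that their lower bound does not cover superposed selection. We determine the minimax regret when a query may address $m$ arms in superposition, each arm is charged according to its squared amplitude, and the addressed arm is measured with probability $p$ per round. For all $2\le m\le K$, $0\le p\le1$ and $T\ge1$, it is
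\[
\Theta\Big(\min\Big\{T,\ \frac K{\sqrt m}+K\log\big(1+\sqrt{pT/K}\big)\Big\}\Big).
\]
Their theorem is the case $p=1$. Our lower bound shows that their rate survives superposition over all arms even if only a vanishing fraction of rounds is measured. Without measurement the logarithm disappears: superposing two arms gives regret $O(K)$ over an infinite horizon, and superposing all arms gives $O(\sqrt K)$. The logarithmic lower bound comes from analytic continuation of a discounted run of the policy. The algorithm combines an interaction-free comparison test, robust amplitude amplification with control of each arm's amplitude, and a randomly perturbed leader.
\end{abstract}

\section{Introduction}

A learner in a stochastic multi-armed bandit faces $K$ arms with unknown mean rewards $\mu_1,\dots,\mu_K\in[0,1]$. Playing arm $i$ loses the gap $\Delta_i=\max_k\mu_k-\mu_i$, and the regret is the total loss over $T$ rounds. With classical samples and $T\ge K$, the best worst-case regret has order $\sqrt{KT}$ \cite{auer,audibert}.

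Wan et al.\ \cite{wan} replaced samples by queries to unitary reward oracles. They obtained regret $O(K\log T)$ for the resulting quantum multi-armed bandit (QMAB), and asked whether the dependence on $T$ can be removed. Liu, Li and Lui \cite{liu} showed that it cannot, by proving that the minimax regret is $\Theta(K\log(1+T/K))$.

That theorem assumes that the arm queried in each round is a classical choice. Work on best arm identification also allows queries that address $m$ arms \cite{wang25}, or all arms \cite{wang21}, in superposition. As pointed out in \cite[Remark~3.7]{liu}, the regret lower bound does not directly extend to these oracles. Its proof stops the policy once an arm has been queried a prescribed number of times, and reading this count would disturb a superposition. Two questions follow. How much of the assumption of classical selection does the lower bound need? What is the optimal regret when the assumption is dropped?

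We answer both in a single model. The \emph{width} $m$ is the number of arms that one query may address. Every query is charged the expected gap of the arm it addresses. The \emph{observation rate} $p$ is the probability that, in a given round, the environment measures which arm was addressed. Setting $m=1$ or $p=1$ gives back the model of \cite{wan,liu}.

\subsection{Our Results}

Write
\begin{equation}\label{eq:phi}
\Phi(K,m,p,T):=\min\Big\{T,\ \frac K{\sqrt m}+K\log\big(1+\sqrt{pT/K}\big)\Big\}.
\end{equation}

\begin{theorem}[QMAB minimax regret; see Theorems~\ref{thm:lb} and~\ref{thm:ub}]\label{thm:main}
For all $2\le m\le K$, $p\in[0,1]$ and $T\ge1$, the minimax regret at width $m$ and observation rate $p$ is $\Theta(\Phi(K,m,p,T))$, with absolute constants.
\end{theorem}

\begin{table}[ht]
\centering
\caption{Minimax regret for QMAB, up to constant factors and capped at $T$.}\label{tab}
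\medskip
\begin{tabular}{llll}
\toprule
Arm selection & Observed rounds & Regret & Source\\
\midrule
Classical & & $K\log(1+T/K)$ & \cite{liu}\\
Width $m\ge2$ & $pT\ge K$ & $K\log(1+pT/K)$ & Theorem~\ref{thm:main}\\
Width $m\ge2$ & $K/m\le pT\le K$ & $\sqrt{KpT}$ & Theorem~\ref{thm:main}\\
Width $m\ge2$ & $pT\le K/m$ & $K/\sqrt m$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} lists the three regimes. Apart from the trivial cap, the horizon enters only through the expected number $pT$ of observed rounds. This extends the theorem of \cite{liu} on both sides.

The lower bound holds under a much weaker hypothesis. For example, if $T\ge K$ and $p\ge(K/T)^{0.99}$, regret $\Omega(K\log(1+T/K))$ is unavoidable even when $m=K$.

The upper bound becomes independent of the horizon when $p=0$. One policy, which does not know $T$, has total regret $O(K/\sqrt m)$ over all rounds. Thus the answer to the question of Wan et al.\ changes between width one and width two.

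The rate $\Phi(d,m,p,T)$ also holds for $d$-dimensional quantum linear bandits with at most $d$ actions (Corollary~\ref{cor:linear}).

\subsection{Technical Overview}

\paragraph{Lower bounds.}
Let $A_i$ count the observed rounds in which arm $i$ is seen. We study $\E[2^{-A_i}]$ as a function of the rotation angle of that arm's oracle. At a complex angle a query can increase the norm of the state, but only on the component addressing arm $i$. The discount $2^{-A_i}$ damps the same component at a rate of order $p$. The function is therefore analytic and bounded on a strip of width of order $p$, however long the policy runs. Low regret makes it small on an interval where arm $i$ is optimal. It must then be small at a nearby angle where arm $i$ is suboptimal, which forces the policy to play that arm. Two search lower bounds handle small $pT$.

\paragraph{Upper bound.}
Under classical selection, the logarithm is the price of becoming ever more confident that a discarded arm is bad. With superposition, this check can be nearly free. We slowly rotate amplitude from the current leader to a challenger. The rotation accumulates only if the challenger's advantage is close to a chosen target $\delta$. Amplifying this test gives a search that lasts $O(M/\delta)$ rounds and incurs regret only
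\[
O\big(M^{-1}\min\{\Delta_i/\delta,\ \delta/\Delta_i\}\big)
\]
on a clearly worse arm $i$. Longer searches are thus cheaper, and their costs can be summed over all scales.

Two further issues arise. First, reducing the error of the test before amplification would cost a factor $\log m$. Robust search avoids this factor, but its usual analysis does not bound the amplitude of individual arms during the run. We obtain such a bound by adding a dummy label whose outcome distribution dominates that of every bad arm. Second, a leader that is merely good enough for the current scale could cost the same regret at many scales. We prevent this by penalizing arms according to their positions in a random order.

\subsection{Related Work}

\paragraph{Quantum bandits.}
The closest work is \cite{liu}. We use its Bernoulli oracles, its idea of testing a point against an interval, and its tail bound for mean estimation. Lemma~\ref{lem:ucb} adapts its analysis of the algorithm of \cite{wan}. Later regret lower bounds treat bounded variance \cite{hu}, heavy tails \cite{wu} and general linear action sets \cite{liu2}, all with classical selection. The results for superposed arms in \cite{wang21,wang25} count queries for identification, and \cite{wang25} finds a $\sqrt m$ gain for that problem. Li and Zhang \cite{lizhang} allow superposed queries in convex bandits, but charge regret at a separately reported point.

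\paragraph{Interaction-free measurement and search.}
Our comparison test adapts the bomb tester of Elitzur and Vaidman \cite{ev}, in the Zeno form of Kwiat et al.\ \cite{kwiat}. Lin and Lin \cite{linlin} use that idea in query complexity. Charging queries by squared amplitude is the Las Vegas complexity of Belovs and Yolcu \cite{by}, here weighted by gaps. The amplification recursion is due to H{\o}yer, Mosca and de Wolf \cite{hmw}. Tournaments of increasing accuracy \cite{feige,evendar} and perturbed leaders \cite{kv} are classical tools.

\paragraph{Quantum query lower bounds.}
Lemma~\ref{lem:width} is a version of the hybrid argument of \cite{bbbv}. Lemma~\ref{lem:few} is in the spirit of lower bounds for search with noisy oracles \cite{rs,rosmanis}. In Lemma~\ref{lem:many}, the two-constants theorem takes over the role of the Remez inequality in \cite{liu}, and discounting replaces truncation.

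\section{Preliminaries}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\|Y\|_6=(\E|Y|^6)^{1/6}$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line. We have not tried to make any constant small. A positive number divided by zero is $\infty$.

\paragraph{Quantum reward oracles.}
Arm $i$ is given by a unitary $\cO_i$ on a common finite register, with
\[
\cO_i|0\rangle=\sum_\omega\sqrt{P_i(\omega)}\,|\omega\rangle|y_i(\omega)\rangle,
\qquad y_i(\omega)\in[0,1],\qquad \mu_i=\sum_\omega P_i(\omega)y_i(\omega).
\]

\paragraph{Bandits with superposed arm selection.}
The learner knows $K,m,p,T$. Between rounds it may perform any instance-independent operations and measurements on its memory. Round $t$ has two steps.
\begin{enumerate}
\item The learner classically chooses a set $S_t$ of at most $m$ arms. It supplies an \emph{address register} with basis $\{|i\rangle:i\in S_t\}$, possibly entangled with its memory. It then applies $\sum_{i\in S_t}|i\rangle\langle i|\otimes\cO_i$, the inverse of this unitary, or nothing.
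\item With probability $p$, independently of everything else, the round is \emph{observed}. The address register is then measured, and the learner is told the outcome.
\end{enumerate}
The \emph{weight} $q_t(i)$ is the probability that measuring the address in round $t$ would give $i$. The total weight of arm $i$ and the regret are
\[
N_i(T)=\sum_{t\le T}q_t(i),\qquad R_T=\sum_i\Delta_iN_i(T).
\]
The minimax regret is the infimum over policies of the supremum of $R_T$ over instances. For $p>0$, the quantity $pR_T$ is the expected total gap of the arms actually seen. For $p=0$ no such record exists, and regret is defined through the weights.

For $m=1$ this is the model and the expected regret of \cite{wan,liu}. The same holds for $p=1$, because measuring the address commutes with the query and could be done by the learner beforehand.

\paragraph{Quantum mean estimation.}
We use the Quantum Monte Carlo (QMC) estimator \cite{bhmt,montanaro}. Its addresses are classical, so observations do not affect it.

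\begin{lemma}[{\cite[Lemma~2.2]{liu}}]\label{lem:qmc}
For $\epsilon\in(0,1]$ and $\beta\in(0,1/2]$, QMC uses $O(\epsilon^{-1}\log(1/\beta))$ queries to $\cO_i$ and $\cO_i^\dagger$. Its output satisfies
$\Pr[|\widehat\mu-\mu_i|\ge\gamma]\le\beta(\epsilon/\gamma)^{\frac12\log(1/\beta)}$ for all $\gamma\ge\epsilon$.
\end{lemma}

\section{Lower Bounds}

\begin{theorem}[QMAB lower bound]\label{thm:lb}
For all $K\ge2$, $m\in[K]$, $p\in[0,1]$ and $T\ge1$, every policy has regret at least $c\,\Phi(K,m,p,T)$ on some instance with Bernoulli rewards.
\end{theorem}

\subsection{Hard Instances and Proof Overview}

As in \cite{liu}, let $\cO(\theta)$ act by the rotation
$\left(\begin{smallmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{smallmatrix}\right)$
on the span of $|0\rangle|0\rangle$ and $|1\rangle|1\rangle$, and by the identity on its complement. For $v\in[0,1/5]^K$, the instance $\nu(v)$ has $\cO_i=\cO(\pi/4+v_i)$. Its means are $\mu_i=\frac12+\frac12\sin2v_i$, and the slope of $\mu_i$ in $v_i$ lies in $[1/2,1]$. The hard family $\mathcal U$ consists of all $\nu(v)$ for which $v$ has at most two nonzero entries. Let $e_i$ be the $i$th standard basis vector.

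Fix a policy and let $R$ be the supremum of its regret over $\mathcal U$. We prove three bounds on $R$, one for each regime in Table~\ref{tab}.

By deferring measurements, we treat a run as the evolution of a pure state. The set $S_t$, the query type and the observation are stored in registers that are later used only as controls. Let $\Pi_{t,i}$ project onto address $i$ in round $t$. The query commutes with these projections, and on the range of $\Pi_{t,i}$ it depends only on $\cO_i$. The observation is the isometry
\begin{equation}\label{eq:obs}
\psi\mapsto\sqrt{1-p}\,\psi\otimes|\varnothing\rangle+\sqrt p\sum_i\Pi_{t,i}\psi\otimes|i\rangle.
\end{equation}
All other steps are instance-independent isometries.

\subsection{The Cost of Limited Width}

\begin{lemma}\label{lem:width}
We have $R\ge1/40$ and $R\ge c\min\{T,K/\sqrt m\}$.
\end{lemma}

\begin{proof}
Compare the baseline $\nu(0)$ with the instances $\nu^i=\nu(e_i/10)$, whose nonzero gaps are at least $1/20$. The weights in round one do not depend on the instance, and some arm has weight at most $1/2$. Hence $R\ge1/40$.

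Let $T_0=\min\{T,\lfloor K/(100\sqrt m)\rfloor\}$ and $n=\lfloor8mT_0/K\rfloor$. Say that $i$ \emph{appears} in round $t$ if $i\in S_t$, and let $L_i$ count its appearances in the first $T_0$ rounds. Below, $\Pr$, $q_t$ and $N_i$ refer to the baseline. Since $\sum_iL_i\le mT_0$, Markov's inequality shows that the average over $i$ of $\Pr[L_i>n]$ is at most $1/8$.

Fix $i$ and $t\le T_0$. For $0\le k\le n$, let $\psi^k$ be the state before query $t$ in the following hybrid run. Arm $i$ uses its raised oracle at appearances $k+1,\dots,n$, and its baseline oracle otherwise. Thus $\psi^n$ is the baseline state.

Hybrids $k-1$ and $k$ follow the baseline until the $k$th appearance, and use different oracles only at that appearance. Branches in which it occurs in different rounds remain orthogonal. Therefore $\|\psi^{k-1}-\psi^k\|\le2\sqrt{w_k}$, where $w_k$ is the baseline weight of arm $i$ at its $k$th appearance, summed over the first $T_0$ rounds. Since $\sum_kw_k\le N_i(T_0)$, we get $\|\psi^0-\psi^n\|\le2\sqrt{nN_i(T_0)}$.

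Consider the event that $i$ has appeared at most $n$ times and is not the address in round $t$. It has the same probability in hybrid $0$ as under $\nu^i$. Writing $q_t^i$ for the weights under $\nu^i$, we obtain
\[
1-q_t^i(i)\ge1-\Pr[L_i>n]-q_t(i)-4\sqrt{nN_i(T_0)}.
\]
The average of the right side over $i$ is at least $1-\frac18-\frac12-4\sqrt{nT_0/K}\ge\frac14$. Hence $R\ge T_0/80$. Together with $R\ge1/40$, this proves the lemma.
\end{proof}

\subsection{The Cost of Observation}

\begin{lemma}[Few observations]\label{lem:few}
If $0<pT\le K/100$, then $R\ge c\min\{T,\sqrt{KpT}\}$.
\end{lemma}

\begin{proof}
Let $\epsilon=\frac1{10}\min\{1,\sqrt{Kp/T}\}$. Write $q_t$ and $N_i$ for the weights under $\nu(0)$, and $q_t^i$ for those under $\nu(\epsilon e_i)$. Fix $i$. In these two runs, let $\psi_t$ and $\psi_t'$ be the components of the states before query $t$ on which no observation has shown $i$.

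Applying \eqref{eq:obs} and discarding outcome $i$ is a map $J$ with $J^\dagger J=I-p\Pi_{t,i}$. The two queries agree on the kernel of $\Pi_{t,i}$ and differ in norm by at most $\epsilon$. Consequently,
\begin{align*}
|\langle\psi_{t+1},\psi'_{t+1}\rangle-\langle\psi_t,\psi'_t\rangle|
&\le(\epsilon+p)\|\Pi_{t,i}\psi_t\|\,\|\Pi_{t,i}\psi'_t\|,\\
\|\psi'_{t+1}\|^2&=\|\psi'_t\|^2-p\|\Pi_{t,i}\psi'_t\|^2.
\end{align*}
The second line gives $\sum_t\|\Pi_{t,i}\psi'_t\|^2\le1/p$. By Cauchy--Schwarz, every $t\le T$ satisfies
\[
1-(\epsilon+p)\sqrt{N_i(T)/p}\le|\langle\psi_t,\psi'_t\rangle|\le\sqrt{q_t(i)}+\sqrt{1-q^i_t(i)}.
\]
Now average over $i$. As $(\epsilon+p)\sqrt{T/(Kp)}\le1/5$, the average of $\sqrt{1-q^i_t(i)}$ is at least $4/5-1/\sqrt2>0.09$. The average regret on the $K$ alternatives is therefore at least $0.09^2\,T\epsilon/2$.
\end{proof}

For the logarithmic regime we use a special case of the two-constants theorem \cite[Section~4.3]{ransford}. If $F$ is entire and $|F|\le1$ on the disc $|z|\le4$, then
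\begin{equation}\label{eq:two}
|F(0)|\le\Big(\max_{z\in[2,3]}|F(z)|\Big)^{\omega_0}.
\end{equation}
Here $\omega_0>0$ is the harmonic measure of the slit $[2,3]$, seen from $0$ in the slit disc. It is an absolute constant.

\begin{lemma}[Many observations]\label{lem:many}
If $p>0$, then $R\ge cK\log\frac{pT}{304R}$.
\end{lemma}

\begin{proof}
Assume $pT>304R$, since otherwise there is nothing to prove. Let $\epsilon=p/16$ and fix $i\ge2$. Let $A$ count the observed rounds, and let $A_i$ count those that show $i$. For $z\in[0,3]$, define $F(z)=\E[2^{-A_i}]$ under $\nu(\epsilon e_1+z\epsilon e_i)$.

We first extend $F$ to complex $z$. Run the circuit with the matrix $\cO(\pi/4+z\epsilon)$ and its inverse in place of $\cO_i$ and $\cO_i^\dagger$. In every application of \eqref{eq:obs}, multiply the branch with outcome $i$ by $2^{-1/2}$. The final vector $\psi(z)$ is entire in $z$, so $F(z)=\langle\psi(\bar z),\psi(z)\rangle$ is an entire extension.

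A rotation through a complex angle $\theta$ has norm $e^{|\operatorname{Im}\theta|}$, and so does its inverse. The discounted observation $J$ satisfies $J^\dagger J=I-\frac p2\Pi_{t,i}$. One round therefore multiplies the squared norm of the component addressing $i$ by at most
\[
e^{2\epsilon|\operatorname{Im}z|}(1-p/2)\le1\qquad\text{when }|\operatorname{Im}z|\le4.
\]
The remaining component keeps its norm and stays orthogonal to the first. Hence $|F|\le1$ on this strip, and \eqref{eq:two} applies.

For $z\in[2,3]$, every arm other than $i$ has gap at least $\epsilon/2$. Thus $\E[A-A_i]\le2pR/\epsilon=32R$. Moreover,
\[
2^{-A_i}\le\frac1{1+A_i}\le\frac{1+A-A_i}{1+A}.
\]
The count $A$ is binomial with mean $pT$, so $\Pr[A<pT/2]\le4/(pT)$ by Chebyshev's inequality. Using $R\ge1/40$, we get
\[
F(z)\le\frac{4+2(1+32R)}{pT}\le\frac{304R}{pT}.
\]
At $z=0$, Jensen's inequality gives $F(0)\ge2^{-pN_i(T)}$, with $N_i$ taken under $\nu(\epsilon e_1)$. By \eqref{eq:two}, $pN_i(T)\ge\omega_0\log\frac{pT}{304R}$. Under $\nu(\epsilon e_1)$, each arm $i\ge2$ has gap at least $p/32$. Summing over these arms proves the lemma.
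\end{proof}

\subsection{Completing the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $x=pT/K$. If $x\le1/100$, combine Lemmas~\ref{lem:width} and~\ref{lem:few} with $\log(1+\sqrt x)\le\sqrt x$.

Suppose $x>1/100$, and let $T'=\lfloor K/(100p)\rfloor\le T$. If $T'\ge1$, then $T'\ge K/(200p)$, and Lemma~\ref{lem:few} applied to the first $T'$ rounds gives $R\ge cK$. If $T'=0$, then $K<100$, and $R\ge1/40$ gives the same conclusion. Next, Lemma~\ref{lem:many} shows that either $R\ge K\sqrt x/304$ or $R\ge cK\log\sqrt x$. Together with $R\ge cK$, each case gives $R\ge cK\log(1+\sqrt x)$. Adding Lemma~\ref{lem:width} yields $R\ge c\Phi$, and some instance has regret at least $R/2$.
\end{proof}

In a quantum linear bandit, the arms are known vectors $x\in\mathbb R^d$ with $\|x\|_2\le1$. Their means are $x^\top\theta\in[0,1]$ for an unknown $\theta$ with $\|\theta\|_2\le1$.

\begin{corollary}[Linear bandits]\label{cor:linear}
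For $d\ge3$ and $2\le m\le d$, the minimax regret on the worst set of at most $d$ actions is $\Theta(\Phi(d,m,p,T))$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:ub} below gives the upper bound. For the lower bound we use a shared coordinate, as in \cite{liu}. Take $K=d-1$, $x_i=\frac58e_d+\frac12e_i$ and $\theta=\frac45e_d+\sum_{i<d}(2\mu_i-1)e_i$. Then $x_i^\top\theta=\mu_i$. On $\mathcal U$ we have $\|\theta\|_2^2\le\frac{16}{25}+\frac8{25}<1$. Apply Theorem~\ref{thm:lb} with width $\min\{m,d-1\}$.
\end{proof}

\section{Searching for a Better Arm with Small Regret}

Throughout this section we fix a \emph{leader} $j$ and known offsets $o_i\in[-1,1]$. The \emph{advantage} of arm $i$ is
\[
a_i=\mu_i-\mu_j+o_i\in[-2,2].
\]
We first analyze the coherent procedures with $p=0$. Remark~\ref{rem:abort} then accounts for observations.

\subsection{An Interaction-Free Comparison}

\begin{lemma}\label{lem:test}
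For $\delta\in[0,2]$ and $\eta\in(0,1]$, there is a unitary circuit $\Test(i,\delta,\eta)$ of at most $8/\eta$ rounds, acting on a probe qubit and a work register. It addresses only $i$ and $j$, and it addresses $j$ whenever the probe is $0$. Started from the zero state, it has the following properties.
\begin{enumerate}
\item[(a)] In every round and at the end, the probe is $1$ with probability at most $(20\eta/|a_i-\delta|)^2$.
\item[(b)] If $|a_i-\delta|\le\eta/10$, the final probe is $1$ with probability at least $2/5$.
\end{enumerate}
We say that the test \emph{passes} if the final probe is $1$.
\end{lemma}

\begin{proof}
Let $V$ query $i$ and $j$ into two registers, with rewards $y$ and $y'$. It then rotates a flag qubit to read $1$ with probability $\frac12+\frac18(y-y'+o_i)$. Let $\Pi$ project onto flag $1$, so that $\|\Pi V|0\rangle\|^2=\frac12+\frac{a_i}8$. Define
\[
Q=(2|0\rangle\langle0|-I)V^\dagger(I-2\Pi)V,\qquad f(a)=\frac\pi2+\arcsin\frac a4 .
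\]
This Grover operator rotates the plane spanned by $|0\rangle$ and $V^\dagger\Pi V|0\rangle$ through the angle $2\arcsin\|\Pi V|0\rangle\|=f(a_i)$ \cite{bhmt}. Hence $|0\rangle$ has squared overlap $1/2$ with each of two eigenvectors, whose phases are $\pm f(a_i)$. On $[-2,2]$, we have $f\in[\pi/3,2\pi/3]$ and $f'\in[1/4,1/3]$.

Let $n=\lceil1/\eta\rceil$ and $\alpha=\pi/(2n)$. The test repeats the following step $n$ times: rotate the probe by $\alpha$, then apply $e^{-\mathrm if(\delta)}Q$ controlled on the probe. To implement the control, we control the two reflections and the phase, and let $V$ address $j$ in place of $i$ when the probe is $0$. On that branch $V$ and $V^\dagger$ cancel. Each step takes four rounds.

On the two eigenvectors, a step acts on the probe as the rotation by $\alpha$ followed by $\operatorname{diag}(1,e^{\mathrm i\varphi_\pm})$, where $\varphi_\pm=\pm f(a_i)-f(\delta)$. Up to a phase this is a matrix $U\in SU(2)$ with trace $2\cos\chi$, where $\cos\chi=\cos\alpha\cos(\varphi_\pm/2)$. Suppose $a_i\ne\delta$. The identity $U^t\sin\chi=U\sin(t\chi)-I\sin((t-1)\chi)$ gives
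\[
|\langle1|U^t|0\rangle|\le\frac{\sin\alpha}{|\sin\chi|}\le\frac{\pi\eta/2}{|\sin(\varphi_\pm/2)|}.
\]
We have $|\sin(\varphi_+/2)|\ge|a_i-\delta|/(4\pi)$, and $|\sin(\varphi_-/2)|\ge\sqrt3/2$ exceeds that bound too. Since $2\pi^2<20$, and the controlled operation does not change the distribution of the probe, (a) follows.

If $\varphi_+=0$, the $n$ steps take the probe to $|1\rangle$ on the first eigenvector. Under the hypothesis of (b), the phases perturb this state by at most $n|\varphi_+|\le1/15$. The test then passes with probability at least $\frac12(14/15)^2>2/5$.
\end{proof}

\subsection{Robust Search with Bounded Weights}

For a target $\delta\in(0,2]$, call arm $i$ \emph{low} if $a_i\le\delta/2$. For such an arm, put
\[
\phi_i=\frac{\delta}{2(\delta-a_i)}\le1.
\]

\begin{lemma}\label{lem:search}
Let $M\ge1$ and $|S|\le\min\{m-1,M^2\}$. There is a procedure $\Search(S,\delta,M)$ that takes $O(M/\delta)$ rounds, addresses only $S\cup\{j\}$, and returns at most one arm of $S$.
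\begin{enumerate}
\item[(a)] If some $i\in S$ has $|a_i-\delta|\le\delta/20000$, then with probability at least $1/5$ it returns an arm that is not low.
\item[(b)] A low arm $i\ne j$ is returned with probability at most $\phi_i^2/M^2$, and has total weight $O(\phi_i^2/(M\delta))$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the recursion of \cite{hmw}, with an extra label $\bot$ that will control the amplitudes.

\textbf{Construction.}
Let $w=1/(2M^2)$ and $\rho=1/100$. Let $h$ be the least integer with $3^{h-2}\ge M$. The initial state is
\[
\sigma=\Big(\sqrt{1-|S|w}\,|\bot\rangle+\sqrt w\sum_{i\in S}|i\rangle\Big)\otimes|0\rangle .
\]
There are $h$ levels. Each is a unitary that is controlled on the label and acts on its own registers. On label $i$, level $r$ runs $50r$ separate copies of $\Test(i,\delta,\delta/2000)$, and sets a result bit to $1$ if at least a quarter pass. On label $\bot$, it addresses only $j$ and sets its result bit to $1$ with probability $\rho$.

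For a low arm, a test passes with probability at most $\phi_i^2/2500$. By Markov's inequality, each result bit is $1$ with probability at most $\rho\phi_i^2/2$. For an arm as in (a), Hoeffding's inequality shows that result bit $r$ is $0$ with probability at most $e^{-2.25r}$. All its result bits are then $1$ with probability at least $4/5$.

Let $U_r$ run the first $r$ levels. Let $F_r$ project onto the first $r$ result bits all being $1$, and put $E_r=U_r^\dagger F_rU_r=U_h^\dagger F_rU_h$. With $E_0=I$ and $E_{h+1}=0$, these projections decrease in $r$. They commute with the projections onto labels. Define
\[
A_1=I,\qquad A_{r+1}=A_r(2|\sigma\rangle\langle\sigma|-I)A_r^\dagger(I-2E_r)A_r .
\]
For $r=1,\dots,h$, trial $r$ prepares $A_r\sigma$ afresh, applies $U_r$ and measures $F_r$. At the first success the procedure measures the label, returns it unless it is $\bot$, and stops.

The reflection about $\sigma$ uses no rounds, and $I-2E_r$ uses $O(r^2/\delta)$. Hence $A_r$ uses $O(3^r/\delta)$ rounds, and all trials together use $O(M/\delta)$.

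\textbf{Output probabilities.}
Let $P_r=\|E_rA_r\sigma\|^2$. Expanding the recursion gives
\[
A_{r+1}\sigma=(1-4P_r)A_r\sigma+2E_rA_r\sigma .
\]
By induction, $E_rA_r\sigma=g_rE_r\sigma$ with $g_r=\prod_{s<r}(3-4P_s)$. In particular $|g_r|\le3^{r-1}$. A low arm is thus returned with probability at most $\sum_{r\ge1}9^{r-1}w(\rho/2)^r\phi_i^2\le w\phi_i^2$. The probability of a success whose label is low or $\bot$ is at most $\sum_{r\ge1}9^{r-1}\rho^r<0.011$.

Under the hypothesis of (a), we must have $\sum_rP_r\ge1/4$. Otherwise $g_h\ge\frac23\,3^{h-1}\ge2M$, which would give $P_h\ge4M^2\cdot\frac45w>1$. Some trial therefore succeeds with probability at least $1-e^{-1/4}>0.22$. This proves (a).

\textbf{Weights.}
The vectors $\sigma_r=(E_r-E_{r+1})\sigma$, $0\le r\le h$, are orthogonal and sum to $\sigma$. Their span $\mathcal V$ is preserved by all the reflections above. Every round lies inside an application of some $U_r$ to a unit vector of $\mathcal V$, or inside an application of $U_r^\dagger$ that ends in such a vector. The second case is the first run backwards, so it suffices to treat the first.

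Let $\sum_r\alpha_r\sigma_r$ be a unit vector. The label $\bot$ alone gives $\|\sigma_r\|^2\ge\frac12(1-\rho)\rho^r\ge\rho^r/4$. Hence $|\alpha_r|\le2\rho^{-r/2}$. Let $L_i$ project onto a low label $i\ne j$. Then
\[
L_i\sum_r\alpha_r\sigma_r=\alpha_0\sqrt w\,|i\rangle|0\rangle+\sum_{r\ge1}(\alpha_r-\alpha_0)L_i\sigma_r .
\]
The last sum has orthogonal terms, so its squared norm is at most
\[
\sum_{r\ge1}16\rho^{-r}\,w(\rho/2)^r\phi_i^2=16w\phi_i^2 .
\]
In the first term, every test starts from zero. By Lemma~\ref{lem:test}(a), the part of that term addressing $i$ has norm at most $2\sqrt w\,\phi_i$ in every round. No other label addresses $i$. Arm $i$ therefore has weight at most $36w\phi_i^2$ per round, and multiplying by $O(M/\delta)$ proves (b).
\end{proof}

\begin{remark}[Observed rounds]\label{rem:abort}
When $p>0$, we abandon a search, or a test run on its own, as soon as one of its rounds is observed. The search then returns nothing, and the test fails. Until that moment the state is the same as for $p=0$. All upper bounds above remain valid. For a procedure of at most $t$ rounds, the lower bounds on success probability hold with an extra factor $(1-p)^t$.
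\end{remark}

\subsection{Selecting One Nominee}

\begin{lemma}\label{lem:knock}
Let $\delta\in(0,2]$ and $\Lambda\ge1$. Given at most $3\Lambda$ distinct nominees, a procedure $\Knockout(\delta,\Lambda)$ returns at most one winner in $O(\Lambda/\delta)$ rounds. It addresses only the nominees and $j$, and does so classically.
\begin{enumerate}
\item[(a)] If a nominee has advantage at least $\delta/2$, there is a winner with probability at least $1/2$.
\item[(b)] Let $W=(\delta/8-a_i)_+$ if $i$ wins, and $W=0$ if nobody wins. Then $\E W^6\le C\delta^6\Lambda^{-14}$.
\item[(c)] A nominee $i\ne j$ with $a_i\le0$ has total weight $O(1/\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:qmc} to $i$ and $j$ with accuracy $\epsilon/2$ and $\beta=e^{-56}$. In $O(1/\epsilon)$ rounds this gives an estimate with $\Pr[|\widehat a-a_i|\ge\gamma]\le(\epsilon/\gamma)^{28}$ for every $\gamma>0$.

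Place the nominees in $2^H$ slots, where $H$ is least with $2^H\ge3\Lambda$. In stage $h=1,\dots,H$, pair the slots and estimate each occupant afresh, with $\epsilon_h=\frac\delta{64}(2/3)^h$. From each pair, an occupant with the largest estimate advances if that estimate is at least $\delta/4$. Otherwise the new slot is empty. The number of rounds is $O(\sum_h2^{H-h}/\epsilon_h)=O(\Lambda/\delta)$.

For (a), follow the path from the good nominee's slot to the final slot, and let $\gamma_h=\frac\delta{32}(3/4)^h$. With probability at least $1-2\sum_h(\epsilon_h/\gamma_h)^{28}\ge1/2$, the estimates in the match on this path have error below $\gamma_h$ in every stage $h$. By induction, each of these matches then has a winner whose advantage and estimate are at least $\delta/2-2\sum_{s\le h}\gamma_s\ge5\delta/16$.

For (b), the last stage has at most two occupants. Thus $\Pr[W\ge x]\le2(\epsilon_H/(x+\delta/8))^{28}$ for $x>0$. Integrating gives $\E W^6\le C\delta^6(2/3)^{28H}\le C\delta^62^{-14H}$.

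For (c), such a nominee survives stage $h$ with probability at most $(4\epsilon_h/\delta)^{28}\le(2/3)^{28h}$. It is played $O((3/2)^h/\delta)$ times in stage $h$, so the expected total is $O(1/\delta)$.
\end{proof}

\section{Quantum Multi-Armed Bandits with Superposed Arms}

\begin{theorem}[QMAB upper bound]\label{thm:ub}
For all $2\le m\le K$, $p\in[0,1]$ and $T\ge1$, some policy has regret at most $C\,\Phi(K,m,p,T)$ on every instance. For $p=0$ the policy does not depend on $T$.
\end{theorem}

\subsection{Algorithm}

The main routine assumes $p\le1/2$ and takes a regret budget $B\in[K/\sqrt m,K]$. In particular, $B\ge\sqrt K$. It uses an absolute constant $\lambda\in(1,1+1/20000]$, fixed in Lemma~\ref{lem:leader}. Define penalties and time scales by
\[
c_i=B(i/K)^{1/4},\qquad \tau_\ell=c_1\lambda^\ell,\qquad \bar\tau=\frac{B^2}{Kp}.
\]
For $k\ge0$, let $n_k\ge1$ be the number of $i\in[K]$ with $c_i\le\tau_k$, and put
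\[
u_k=\frac{\tau_k}B,\qquad s_k=\min\{n_k,m-1\},\qquad
M_k=\sqrt{s_k\max\{1,u_k\}},\qquad \Lambda_k=B\min\{u_k^2,\sqrt{u_k}\}.
\]

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1:} $\ZL(B)$
\smallskip\hrule
\begin{enumerate}
\item Relabel the arms by a uniformly random permutation. Start with leader $j=1$.
\item Run epochs $\ell=0,1,\dots$ as long as $\tau_\ell\le\bar\tau$. In epoch $\ell$, use offsets $o_i=(c_j-c_i)/\tau_\ell$. For each $k=0,\dots,\ell$, set $\delta=2\tau_k/\tau_\ell$ and perform \emph{call} $(\ell,k)$:
\begin{enumerate}
\item If $\delta\ge p$, let $M=\min\{M_k,\delta/p\}$ and $s=\min\{s_k,\lfloor M^2\rfloor\}$. Split $[n_k]$ into $\lceil n_k/s\rceil$ groups of size at most $s$. Run $\Search(S,\delta,M)$ on each group $S$, and nominate the returned arms.
\item If $\delta<p$, run $\Test(i,\delta,p)$ for each $i\in[n_k]$, and nominate the arms that pass.
\item Run $\Knockout(\delta,\Lambda_k)$ on the nominees.
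\end{enumerate}
At the end of the epoch, replace $j$ by the winner with the largest $k$, if there is any winner.
\item Return $j$. When $p=0$ this step is never reached.
\end{enumerate}
\hrule\medskip

The leader and all arms examined in epoch $\ell$ have penalty at most $\tau_\ell$. The offsets used therefore lie in $[-1,1]$.

\subsection{Regret Analysis}

\begin{proposition}\label{prop:core}
The total regret of $\ZL(B)$ is $O(B)$. If $p>0$, the returned arm satisfies $\|\Delta_j\|_6\le C_0Kp/B$, for an absolute constant $C_0\ge1$.
\end{proposition}

We first bound the length of an epoch. We then show that the leader nearly minimizes a penalized gap, and that all such near-minimizers together cost $O(B)$. The weight bounds handle the other arms.

The definitions give $n_k\le K\min\{1,u_k^4\}$ and $u_k=\lambda^kK^{-1/4}$. Using $B\ge\max\{\sqrt K,K/\sqrt m\}$ and $m-1\ge m/2$, we obtain
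\begin{equation}\label{eq:par1}
\frac{n_k}{\sqrt{s_k}}=\max\Big\{\sqrt{n_k},\frac{n_k}{\sqrt{m-1}}\Big\}\le\sqrt2\,B\min\{1,u_k^2\},
\qquad \Lambda_k\ge\lambda^{k/2}.
\end{equation}
In call $(\ell,k)$ we also have
\begin{equation}\label{eq:par2}
\frac{n_kp}\delta\le\frac B2\min\{u_k^3,u_k^{-1}\}\,\frac{\tau_\ell}{\bar\tau}\le\frac{\Lambda_k}2 .
\end{equation}

\begin{lemma}[Epoch length]\label{lem:time}
Call $(\ell,k)$ has at most $3\Lambda_k$ nominees, and epoch $\ell$ takes $O(\tau_\ell)$ rounds.
\end{lemma}

\begin{proof}
Suppose $\delta\ge p$. The number of groups times $M$ is at most $2n_kM/s$. If $s=s_k$, this is at most $3\Lambda_k$ by \eqref{eq:par1}. Otherwise $M^2<s_k$, so $M=\delta/p$ and $s\ge M^2/2$. The product is then at most $4n_kp/\delta\le2\Lambda_k$. If instead $\delta<p$, then $n_k\le\Lambda_k$ by \eqref{eq:par2}, and each test takes at most $8/\delta$ rounds.

In all cases there are at most $3\Lambda_k$ nominees, and the call takes $O(\Lambda_k/\delta)=O(\tau_\ell\min\{u_k,u_k^{-1/2}\})$ rounds. Since $u_k$ is a geometric sequence, the sum over $k$ is $O(\tau_\ell)$.
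\end{proof}

Let $j_\ell$ be the leader after $\ell$ completed epochs, and define
\[
X_\ell(i)=\tau_\ell\Delta_i+c_i,\qquad \Psi_\ell=\min_iX_\ell(i),\qquad Z_\ell=X_\ell(j_\ell)/\Psi_\ell .
\]
The sequence $\Psi_\ell$ is nondecreasing and lies in $[c_1,B]$. In epoch $\ell$, the advantages are
\begin{equation}\label{eq:adv}
a_i=\big(X_\ell(j_\ell)-X_\ell(i)\big)/\tau_\ell .
\end{equation}

\begin{lemma}[Quality of the leader]\label{lem:leader}
For a suitable absolute constant $\lambda$, and conditional on any permutation, $\|Z_\ell\|_6\le C$ for all $\ell$.
\end{lemma}

\begin{proof}
Condition on the history before epoch $\ell$, and write $X=X_\ell(j_\ell)\le2\tau_\ell$.

Suppose first that $X\ge5\Psi_\ell$. Choose $k$ with $2\tau_k\le X-\Psi_\ell<2\lambda\tau_k$. Then $0\le k\le\ell$ and $\tau_k\ge X/5\ge\Psi_\ell$. A minimizer of $X_\ell$ therefore belongs to $[n_k]$. By \eqref{eq:adv}, its advantage in call $(\ell,k)$ lies in $[\delta,\lambda\delta]$.

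Each search or separate test in this call lasts at most $C/p$ rounds. Since $p\le1/2$, it is unobserved with probability at least $4^{-C}$. By Lemma~\ref{lem:search}(a) or Lemma~\ref{lem:test}(b), followed by Lemma~\ref{lem:knock}(a), the call has a winner with probability at least some $p_1>0$. This constant does not depend on $\lambda$. Set $Y=19/20$ if that call has a winner, and $Y=1$ otherwise. If $X<5\Psi_\ell$, simply set $Y=19/20$. In both cases the conditional sixth moment of $Y$ is at most $\vartheta^6$, for some $\vartheta<1$ independent of $\lambda$. Fix $\lambda$ so that $\lambda\vartheta<1$.

Let $W_k$ be the variable of Lemma~\ref{lem:knock}(b) for call $(\ell,k)$, and put $W^*=\tau_\ell\max_kW_k$. By \eqref{eq:par1},
\[
\E(W^*)^6\le C\sum_k\tau_k^6\Lambda_k^{-14}\le Cc_1^6\sum_k\lambda^{-k}\le Cc_1^6 .
\]
A winner $i$ of call $(\ell,k)$ has $X_\ell(i)\le X-\tau_k/4+W^*$. The algorithm uses the largest $k$ with a winner, so in every case
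\[
X_\ell(j_{\ell+1})\le YX+5\Psi_\ell+W^*.
\]
Now use $X_{\ell+1}\le\lambda X_\ell$ and $\Psi_{\ell+1}\ge\Psi_\ell\ge c_1$. Minkowski's inequality gives $\|Z_{\ell+1}\|_6\le\lambda\vartheta\|Z_\ell\|_6+C$. Since $Z_0\le2$, the lemma follows.
\end{proof}

The next lemma is the only place where the random order is used.

\begin{lemma}[Cost of near-minimizers]\label{lem:perm}
For $z\ge2$, let $D_\ell(z)=\max\{\Delta_i:X_\ell(i)\le z\Psi_\ell\}$. Then
\[
\E\sum_{\ell\ge0}\tau_\ell D_\ell(z)\le Cz^5B .
\]
\end{lemma}

\begin{proof}
Fix an integer $g\ge0$ with $b:=2^gc_1\le B$. Consider the indices $\ell$ with $b\le\Psi_\ell<2b$, and let $\ell_0$ be the first, if there is one. For each of them, an arm $i$ attaining $D_\ell(z)$ satisfies
\begin{equation}\label{eq:near}
\tau_\ell\Delta_i\le2zb,\qquad i\le(2z)^416^g .
\end{equation}
There are $O(\log z)$ such indices with $\tau_\ell\le4z\tau_{\ell_0}$. They contribute $O(zb\log z)$.

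For the remaining indices, $\tau_{\ell_0}\Delta_i<b/2$. Every arm $i'\le16^{g-1}$ has $c_{i'}\le b/2$, and hence $\tau_{\ell_0}\Delta_{i'}\ge\Psi_{\ell_0}-b/2\ge b/2$. Thus $i$ belongs to the set $I_g$ of arms numbered at most $(2z)^416^g$ that are strictly better than every arm numbered at most $16^{g-1}$.

For $g\ge1$, exchangeability shows that a given position belongs to $I_g$ with probability at most $16^{1-g}$. For $g=0$ this bound is trivial. Therefore $\E|I_g|\le16(2z)^4$. Since $\tau_\ell$ grows geometrically, \eqref{eq:near} shows that each arm of $I_g$ contributes $O(zb)$ in total. The expected contribution for this $g$ is $O(z^5b)$, and the values of $b$ sum to at most $2B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Call arm $i$ \emph{near} in epoch $\ell$ if $X_\ell(i)\le2X_\ell(j_\ell)$, and \emph{far} otherwise.

\textbf{Near arms.}
By Lemma~\ref{lem:time}, they cost at most $C\tau_\ell D_\ell(2Z_\ell)$ in epoch $\ell$. Given the permutation, the function $D_\ell$ is deterministic. Lemma~\ref{lem:leader} and Markov's inequality then bound the conditional mean of $D_\ell(2Z_\ell)$ by $C\sum_{r\ge0}2^{-6r}D_\ell(2^{r+2})$. By Lemma~\ref{lem:perm}, near arms cost at most $CB\sum_r2^{-6r}2^{5r}=O(B)$ over all epochs.

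\textbf{Far arms.}
A far arm is not the leader, and has $a_i\le-\Delta_i/2$ by \eqref{eq:adv}. Consider a far arm $i\le n_k$ with $\Delta_i>0$ in call $(\ell,k)$.

If $\delta\ge p$, then $\phi_i\le\min\{1,\delta/\Delta_i\}$. By Lemmas~\ref{lem:search}(b) and~\ref{lem:knock}(c), its total weight in the call is $O(\phi_i^2/(M\delta))$. Since $1/M\le1/M_k+p/\delta$, its regret is at most
\begin{equation}\label{eq:far}
\frac C{M_k}\min\Big\{\frac{\Delta_i}\delta,\frac\delta{\Delta_i}\Big\}+\frac{Cp}\delta .
\end{equation}
If $\delta<p$, Lemmas~\ref{lem:test}(a) and~\ref{lem:knock}(c) bound its total weight by $C\delta^{-1}\min\{1,(40p/\Delta_i)^2\}$. Its regret is then $O(p/\delta)$, so \eqref{eq:far} holds again.

For fixed $k$ and $i$, the values of $\delta$ form a geometric sequence in $\ell$. The first term of \eqref{eq:far} therefore sums over $\ell$ to $O(1/M_k)$. By \eqref{eq:par1}, its total over $k$ and $i$ is at most
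\[
C\sum_k\frac{n_k}{M_k}\le CB\sum_k\min\{u_k^2,u_k^{-1/2}\}=O(B).
\]
The second term vanishes if $p=0$. Otherwise, \eqref{eq:par2} bounds its total by
\[
CB\sum_{\ell:\tau_\ell\le\bar\tau}\frac{\tau_\ell}{\bar\tau}\sum_k\min\{u_k^3,u_k^{-1}\}=O(B).
\]

\textbf{Returned arm.}
If $p>0$, the output is $j_\ell$ for the first $\ell$ with $\tau_\ell>\bar\tau$. Its gap is at most $Z_\ell\Psi_\ell/\tau_\ell\le Z_\ell B/\bar\tau=Z_\ell Kp/B$. Lemma~\ref{lem:leader} completes the proof.
\end{proof}

\subsection{Completing the Upper Bound}

When $pT>K$, we use superposition only to discard arms whose gaps are much larger than $p$. We then run the $\mathrm{QUCB}_1$ algorithm of \cite{wan}, starting from radius $p$. The following lemma is the argument of \cite[Theorem~4.1]{liu} with this initial radius.

\begin{lemma}\label{lem:ucb}
Let $S$ be a nonempty set of arms, $p\in(0,1]$ and $L\ge4$. Some policy with classical addresses has regret at most
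\[
T\min_{i\in S}\Delta_i+4pTe^{-L}+CL\sum_{i\in S}(1+\Delta_i/p).
\]
\end{lemma}

\begin{proof}
Let $r_h=p2^{-h}$ for $h\ge0$. Estimate number $h$ of arm $i$ uses QMC with accuracy $r_h$ and $\beta=e^{-L}$. Denote its error by $\xi_{i,h}$, and regard all these errors as drawn in advance. The policy first computes estimate $0$ for every arm in $S$. It then repeatedly selects an arm maximizing its current estimate plus its current radius, and computes that arm's next estimate.

Let $i^\circ$ be a best arm in $S$, and put $g_i=\mu_{i^\circ}-\mu_i\le\Delta_i$. It suffices to bound the regret relative to $i^\circ$. Initialization costs $O(L\sum_{i\in S}\Delta_i/p)$. By Lemma~\ref{lem:qmc}, the variable $Z=\sum_h(|\xi_{i^\circ,h}|-r_h)_+$ has $\E Z\le2pe^{-L}$.

Selecting $i$ at radius $r_h$ implies $g_i\le Z+r_h+|\xi_{i,h}|$. Rounds with $g_i\le2Z$ cost at most $2TZ$ in total. Any other selection requires $r_h+|\xi_{i,h}|\ge g_i/2$, which has probability at most $\min\{1,(4r_h/g_i)^2\}$. It costs $O(Lg_i/r_h)$. Summing over $h$ gives $O(L)$ per arm.
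\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Regret never exceeds $T$, and cutting a run short at the horizon cannot increase it. Let $x=pT/K$ and $p_0=1/(20C_0)$.

\textbf{Case 1: $p>p_0$.}
Use the policy of \cite[Theorem~4.1]{liu}, which has classical addresses and regret $O(K\log(1+T/K))$. Since $p_0$ is an absolute constant, this is $O(K\log(1+\sqrt x))$.

\textbf{Case 2: $p\le p_0$ and $x\le1$.}
Run $\ZL(B)$ with $B=\max\{K/\sqrt m,\sqrt{KpT}\}$. If it returns an arm, play that arm until the horizon. By Proposition~\ref{prop:core}, the regret is $O(B+TKp/B)=O(B)$. This suffices because $\sqrt x\le2\log(1+\sqrt x)$. For $p=0$, the choice of $B$ does not involve $T$.

\textbf{Case 3: $p\le p_0$ and $x>1$.}
Let $L=\lceil400\log(1+x)\rceil$ and $\eta=20C_0p\le1$. Independently for $r=1,\dots,L$, run $\ZL(K)$ to obtain a leader $j^{(r)}$. With this leader and zero offsets, run $\Test(i,0,\eta)$ on every arm. Let $S_r$ be the set of arms that pass.

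Consider one repetition, and write $j$ for its leader, so that $\|\Delta_j\|_6\le C_0p$. Suppose $\Delta_i>2\Delta_j$. By Lemma~\ref{lem:test}(a), the passing probability of arm $i$ and its weight in each round of its test are at most $\min\{1,(40\eta/\Delta_i)^2\}\le40\eta/\Delta_i$. All other arms have gap at most $2\Delta_j$. The tests therefore cost at most $(8K/\eta)(2\E\Delta_j+40\eta)=O(K)$, and
\[
\E\sum_{i\in S_r}\Delta_i\le K(2\E\Delta_j+40\eta)=O(Kp).
\]
Including the runs of $\ZL$, the $L$ repetitions cost $O(KL)$.

Fix an optimal arm $i^*$. Its advantage is $\Delta_j$, which is at most $\eta/10$ with probability at least $1/2$. Its test is unobserved with probability at least $1-8p/\eta\ge3/5$. Hence $\Pr[i^*\in S_r]\ge\frac12\cdot\frac25\cdot\frac35>\frac1{10}$.

Let $S$ consist of $j^{(1)}$ and all arms that lie in at least $L/20$ of the sets $S_r$. Then
\[
\sum_{i\in S}\Delta_i\le\Delta_{j^{(1)}}+\frac{20}L\sum_r\sum_{i\in S_r}\Delta_i,
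\]
which has expectation $O(Kp)$. Hoeffding's inequality gives $\Pr[i^*\notin S]\le e^{-L/200}$. By Cauchy--Schwarz,
\[
\E\min_{i\in S}\Delta_i\le\E\big[\Delta_{j^{(1)}}\mathbf 1\{i^*\notin S\}\big]\le C_0p\,e^{-L/400}\le C_0K/T .
\]
Finally, run the policy of Lemma~\ref{lem:ucb} on $S$. Since $pTe^{-L}\le K$, the total regret is $O(KL)=O(K\log(1+\sqrt x))$.
\end{proof}

\section{Conclusion}

We determined the minimax regret of QMAB, up to absolute constants, for every width $m\ge2$, observation rate and horizon. The logarithm found by Liu, Li and Lui is governed by the number of rounds in which the selected arm is measured. It persists under rare observation, and it disappears when two arms can be kept in superposition without observation.

Two extensions are left open. For $p>0$, our algorithm is told which rounds were observed. The lower bound also holds without this information, but we have not shown that it can then be matched. For linear bandits, our characterization covers at most $d$ actions, and we do not know the optimal rate under superposed selection for larger action sets.

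\end{document}
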